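\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bK}{\mathbf K}
\newcommand{\Id}{\mathbf 1}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Ensemble Feedback Stabilization of Parabolic Equations]
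{Ensemble Feedback Stabilization of Parabolic Equations:\\
When One Static Gain Replaces a Gain Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\sc MSC2020}: 93D15, 93C20, 49N10, 93B52, 26E10.
{\sc Keywords}: Ensemble stabilization, Uncertain diffusion, Static feedback,
Gain scheduling, Quasianalytic classes}

\begin{abstract}
Compact ensembles of autonomous linear parabolic equations with uncertain diffusion,
convection, and reaction are considered. The control acts on an arbitrary open subset
$\omega$ of a bounded connected domain. Suppose that the coefficients are Lipschitz,
that they are uniformly smooth in $\omega$, and that different members can be told apart
in $\omega$ by more than a constant in the reaction coefficient. We prove that one static
linear feedback of finite rank then stabilizes the whole ensemble and comes arbitrarily
close to the optimal linear-quadratic cost of every member, for initial states that are
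sufficiently smooth in $\omega$. Moreover, any decay rate is attained by a static feedback
that also measures only in $\omega$. The uncertainty need not be small, but the number of
actuators depends on the data. The stabilization result covers all bounded, uniformly
elliptic sets of coefficients in a quasianalytic Denjoy--Carleman class. This is sharp: for
every nonquasianalytic class with log-convex weights we give such a set, in one space
dimension, that no linear time-invariant state feedback of finite order stabilizes.
\end{abstract}

\maketitle

\section{Introduction}
If the coefficients of a control system are uncertain, one would like to have a single
feedback operator that stabilizes every realization and loses little against the optimal
feedback of that realization. Guth, Kunisch, and Rodrigues~\cite{GKR} study this problem
for finite-dimensional systems, among them a discretized heat equation. Their feedback is
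guaranteed to stabilize if the system matrices are close to each other, and their bound on
the loss is proportional to the distance between these matrices. Some loss is unavoidable
in that setting, as the scalar system $\dot x=\sigma x+u$ shows.

We show that both the smallness condition and the loss can be removed for large classes of
parabolic equations
\begin{equation}\label{eq:sys}
\dot y=\A_\sigma y+u,\qquad y(0)=y_\circ,\qquad
\A_\sigma y\coloneqq\nabla\cdot(a_\sigma\nabla y)+b_\sigma\cdot\nabla y+q_\sigma y.
\end{equation}
The equation holds in a bounded domain $\Omega\subset\R^d$ under Dirichlet conditions, the
control $u$ is supported in a given open set $\omega$, and the unknown parameter $\sigma$
ranges over a compact set. Let $a_\sigma,b_\sigma$ be Lipschitz and let all coefficients be
uniformly smooth in $\omega$. We call the ensemble \emph{identifiable} if the restrictions
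of the coefficients to $\omega$, with $q_\sigma$ taken modulo constants, determine
$\A_\sigma$. The results are as follows.

\begin{itemize}
\item For an identifiable ensemble, one static feedback $u=Ky$ stabilizes all members and
is as close as desired to optimal for each of them, for initial states that are sufficiently
smooth in $\omega$ (Theorem~\ref{thm:cost}). The comparison is with the best control in
$L^2(\omega)$ that can be chosen when $\sigma$ is known.
\item If these restrictions determine $\A_\sigma$ at least up to a multiple of the identity,
every decay rate is attained by one static feedback whose actuators \emph{and} sensors lie
in $\omega$ (Theorem~\ref{thm:window}).
\item The last statement applies to all bounded, uniformly elliptic sets of coefficients in a
quasianalytic class. For each nonquasianalytic class with log-convex weights, for example
each Gevrey class of order larger than one, there is such a set in dimension one that no
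linear time-invariant controller of finite order stabilizes, even if the full state is
measured (Theorem~\ref{thm:no}).
\end{itemize}

The first two statements follow from Theorem~\ref{thm:main}, which replaces a
parameter-dependent gain $K_\sigma$ by a constant one. The idea is to let the equation
evaluate the dependence on $\sigma$. A scalar signal is injected into $\omega$ on a rapidly
oscillating profile of small amplitude. It is read off from a second profile, multiplied by
a matrix element $\langle\A_\sigma e,f\rangle$ of the true operator. Profiles of very
different frequencies hardly interact, so the multiplication can be repeated. This produces
all polynomials in such matrix elements, and these approximate $K_\sigma$.

These are existence results. The number of actuators, the size of the gain, and the
overshoot for rough initial states may be very large, and we do not estimate them.

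Section~\ref{sec:set} introduces ensembles and gain schedules. The static feedback is
constructed in Section~\ref{sec:fb}, and examples follow in Section~\ref{sec:ex}.
Section~\ref{sec:no} contains the impossibility result.

\subsection{Related Literature}
The approach of~\cite{GKR} is extended to tracking problems in~\cite{GKRtrack}, and shared
feedbacks minimizing an averaged cost are studied in~\cite{Bettiol}. Stabilizing static
feedbacks that depend only on bounds for the coefficients of a parabolic equation are given
in~\cite{AT,KRW} and, for random diffusion, in~\cite{AHK}. Their actuators are spread over
the whole domain, and they are not designed to approach the optimal cost of each member.
Large uncertainty can also be handled by estimating the parameter online~\cite{GKRonline,SK},
which leads to nonlinear controllers. In discrete time, compact sets of stabilizable systems
in general require nonlinear dynamic feedback~\cite{SHW}. The works~\cite{BC,SW} concern a
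different problem, in which infinitely many systems are driven by a common input.

In finite dimensions, linear \emph{periodic} controllers with memory can stabilize several
plants simultaneously~\cite{KPT}. The closest precedent for Theorem~\ref{thm:cost} is due to
Miller~\cite{Miller}, who obtains nearly optimal performance on compact sets of plants with
such controllers. From that work we take the idea of approximating the optimal gain by a
polynomial and evaluating the polynomial by probing the plant. There the probes are
separated in time. Here they are separated in spatial frequency, which permits a static and
time-invariant feedback. We also use Packard's observation~\cite{Packard} that a scheduled
controller is a fixed controller for a plant with additional copies of the parameter. In our
construction the equation supplies these copies itself.

The proof of Theorem~\ref{thm:window} uses Galerkin approximation of an observer, as
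in~\cite{Ito}. Section~\ref{sec:no} combines a Poisson integral argument, familiar from
performance limitations~\cite{FL}, with an inequality resembling the ridge property of
characteristic functions~\cite{LO}.

\section{Parabolic Ensembles and Gain Schedules}\label{sec:set}
Let $\Omega\subset\R^d$ be bounded and open, and let $\omega\subseteq\OO\subseteq\Omega$ be
nonempty open sets. The control acts in $\omega$ and the state is measured in $\OO$. We set
$H\coloneqq L^2(\Omega)$ and $V\coloneqq H^1_0(\Omega)$. The norm of $H$ is $\|\cdot\|$, and
$\langle\cdot,\cdot\rangle$ denotes both its scalar product and the pairing of $V'$ with $V$.
All coefficients and feedback operators are real, and spaces are complexified when resolvents
are considered. We write
\[
(g\otimes h)v\coloneqq\langle v,h\rangle g,\qquad
\C_+\coloneqq\{\mu\in\C\mid\re\mu\ge0\},\qquad[\mu]\coloneqq1+|\mu|,
\]
and we abbreviate $L^2((0,\infty);H)$ by $L^2H$, and similarly $L^2V$. The following
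assumption is in force throughout Sections~\ref{sec:set} and~\ref{sec:fb}.

\begin{assumption}\label{as:1}
The set $\varSigma$ is a compact metric space, and $\sigma\mapsto(a_\sigma,b_\sigma,q_\sigma)$
is continuous from $\varSigma$ into $L^\infty(\Omega)$. The matrices $a_\sigma(x)$ are
symmetric and uniformly positive definite. In $\omega$ the coefficients are smooth, and each
of their derivatives is bounded uniformly in $\sigma$.
\end{assumption}

\begin{definition}
We write $\sigma\sim\tau$ if $a_\sigma=a_\tau$ and $b_\sigma=b_\tau$ in $\omega$, and
$q_\sigma-q_\tau$ is constant in $\omega$. The ensemble is \emph{identifiable} if
$\sigma\sim\tau$ implies $\A_\sigma=\A_\tau$. It is \emph{identifiable up to shifts} if
$\sigma\sim\tau$ implies that $\A_\sigma-\A_\tau$ is a multiple of the identity.
\end{definition}

\begin{definition}
A \emph{schedule} is a norm continuous family $\bK=(K_\sigma)_{\sigma\in\varSigma}$ in
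$\LL(H)$ with $K_\sigma=\Id_\omega K_\sigma\Id_\OO$. It is \emph{stabilizing} if no operator
$\A_\sigma+K_\sigma$ has an eigenvalue in $\C_+$. It is \emph{compatible} if $\sigma\sim\tau$
implies $K_\sigma=K_\tau$.
\end{definition}

We look for constant schedules of the form
\begin{equation}\label{eq:gain}
Ky=\sum_{i,j}k_{ij}\langle y,\Id_{Q_j'}\rangle\Id_{Q_i},
\end{equation}
with finitely many cubes $Q_i\subseteq\omega$ and $Q_j'\subseteq\OO$. For comparison we also
consider linear time-invariant controllers of finite order,
\begin{equation}\label{eq:lti}
u=K_{11}y+K_{12}z,\qquad\dot z=K_{21}y+K_{22}z,\qquad z(t)\in\R^p,\quad p\ge0,
\end{equation}
where the $K_{ij}$ are bounded and $K_{11},K_{12}$ take values in $L^2(\omega)$.

Let $K,S\in\LL(H)$ with $S=S^*\ge0$. Taking real and imaginary parts gives
\begin{equation}\label{eq:energy}
[\mu]\|v\|^2+\|v\|_V^2\le C\bigl|\langle(\mu-\A_\sigma-K+S)v,v\rangle\bigr|+C\|v\|^2,
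\qquad v\in V,\quad\mu\in\C_+,
\end{equation}
where $C$ depends only on the ensemble and on $\|K\|$. The operator
$\mu-\A_\sigma-K+S\colon V\to V'$ is Fredholm of index zero. Hence, for a stabilizing
schedule, the resolvent $R=(\mu-\A_\sigma-K_\sigma)^{-1}$ exists on $\varSigma\times\C_+$.
By~\eqref{eq:energy} for large $|\mu|$, and by compactness for bounded $\mu$,
\begin{equation}\label{eq:res}
\|R\|_{\LL(V',V)}+[\mu]\|R\|_{\LL(H)}\le C\quad\text{on }\varSigma\times\C_+.
\end{equation}
By a Neumann series and the contour integral for analytic semigroups, this implies
\begin{equation}\label{eq:exp}
\|\rme^{t(\A_\sigma+K_\sigma)}\|_{\LL(H)}\le C\rme^{-ct},\qquad t\ge0,\quad\sigma\in\varSigma,
\end{equation}
for some $c>0$. We also recall the energy estimate for solutions of~\eqref{eq:sys},
\begin{equation}\label{eq:L2V}
\|y\|_{L^2V}\le C\bigl(\|y_\circ\|+\|y\|_{L^2H}+\|u\|_{L^2H}\bigr).
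\end{equation}

Performance will be compared for initial states in the space
\[
H_*\coloneqq\{v\in H\mid v|_\omega\in H^{17}(\omega)\},\qquad
\|v\|_*\coloneqq\|v\|+\|v\|_{H^{17}(\omega)}.
\]
The exponent has not been optimized. For stabilizing schedules we define the pseudometric
\[
\dist(\bK,\bK')\coloneqq\sup_{\sigma\in\varSigma}\ \sup_{\|y_\circ\|_*\le1}
\bigl(\|y-y'\|_{L^2H}+\|K_\sigma y-K'_\sigma y'\|_{L^2H}\bigr),
\]
where $y$ and $y'$ solve~\eqref{eq:sys} with $u=K_\sigma y$ and $u=K'_\sigma y'$,
respectively. Thus $\dist$ compares the closed-loop states and controls.

\begin{lemma}\label{lem:soft}
Let $\bK$ be a stabilizing schedule, and let $\bK^n$ be schedules with
$\varepsilon_n\coloneqq\sup_\sigma\|K^n_\sigma-K_\sigma\|_{\LL(V,H)}\to0$. Then $\bK^n$ is
stabilizing for large $n$, and $\dist(\bK^n,\bK)\to0$. This applies to
$K^n_\sigma=P_nK_\sigma P_n'$ if $P_n,P_n'$ are orthogonal projections onto subspaces of
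$L^2(\omega),L^2(\OO)$ that converge strongly to $\Id_\omega,\Id_\OO$.
\end{lemma}
\begin{proof}
By~\eqref{eq:res} and a Neumann series, the resolvents $R^n$ for $\bK^n$ exist and are
uniformly bounded in $\LL(V',V)$ for large $n$. The Laplace transform of $y^n-y$ is
$R^n(K^n_\sigma-K_\sigma)Ry_\circ$. Plancherel's theorem, \eqref{eq:exp}, and~\eqref{eq:L2V}
give $\|y^n-y\|_{L^2V}\le C\varepsilon_n\|y_\circ\|$. The difference of the controls is
$(K^n_\sigma-K_\sigma)y^n+K_\sigma(y^n-y)$ and obeys the same bound in $L^2H$. The last
assertion holds because the unit ball of $V$ is relatively compact in $H$ and
$\{K_\sigma\}$ is compact in $\LL(H)$.
\end{proof}

\subsection{The Riccati Schedule}
To obtain stabilizing schedules we use a further assumption.

\begin{assumption}\label{as:2}
The set $\Omega$ is connected, and $a_\sigma,b_\sigma$ are Lipschitz in $\Omega$ for each
$\sigma$.
\end{assumption}

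For a fixed $\alpha>0$ let
\[
\J(y,u)\coloneqq\frac12\int_0^\infty\bigl(\|y(t)\|^2+\alpha\|u(t)\|^2\bigr)\rmd t,
\]
and let $\J^*_\sigma(y_\circ)$ be the infimum of $\J$ subject to~\eqref{eq:sys}, over all
$u\in L^2((0,\infty);L^2(\omega))$.

Under Assumption~\ref{as:2}, no eigenfunction of $\A_\sigma$ or of $\A_\sigma^*$ vanishes in
$\omega$. This is unique continuation for second order elliptic operators with real Lipschitz
principal part and bounded lower order terms~\cite[Thm.~17.2.6]{Hor}. By the
Fattorini--Hautus criterion for analytic semigroups with compact resolvent~\cite{BT}, it
follows that $(\A_\sigma,\Id_\omega)$ and $(\A_\sigma^*,\Id_\omega)$ are stabilizable by
bounded feedback. Linear-quadratic theory~\cite[Part~V]{BDDM} then provides
$\Pi_\sigma=\Pi_\sigma^*\in\LL(H)$ such that
$\J_\sigma^*(y_\circ)=\frac12\langle\Pi_\sigma y_\circ,y_\circ\rangle$, and the feedback
$-\frac1\alpha\Id_\omega\Pi_\sigma$ is optimal and exponentially stabilizing. Let
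$\widehat\Pi_\sigma$ be the corresponding operator for $\A_\sigma^*$.

\begin{lemma}\label{lem:ric}
Under Assumption~\ref{as:2}, $\Pi_\sigma$ and $\widehat\Pi_\sigma$ are norm continuous in
$\sigma$.
\end{lemma}
\begin{proof}
Fix $\sigma_0$ and a stabilizing feedback $K$ for $\A_{\sigma_0}$. The map
$\sigma\mapsto\A_\sigma\in\LL(V,V')$ is continuous, so~\eqref{eq:res} holds for $\A_\sigma+K$
on a compact neighborhood $U$ of $\sigma_0$. In particular,
$\J^*_\sigma(y_\circ)\le C\|y_\circ\|^2$ on $U$. Let $\sigma,\tau\in U$ and let $(y,u)$ be
optimal for $\tau$. Then $\|y\|_{L^2V}\le C\|y_\circ\|$ by~\eqref{eq:L2V}. The solution of
\[
\dot w=(\A_\sigma+K)w+(\A_\sigma-\A_\tau)y,\qquad w(0)=0,
\]
satisfies $\|w\|_{L^2V}\le C\|\A_\sigma-\A_\tau\|_{\LL(V,V')}\|y_\circ\|$, and the pair
$(y+w,u+Kw)$ is admissible for $\sigma$. Therefore
$\J^*_\sigma(y_\circ)-\J^*_\tau(y_\circ)\le C\|\A_\sigma-\A_\tau\|_{\LL(V,V')}\|y_\circ\|^2$.
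We conclude by exchanging $\sigma$ and $\tau$. The same proof applies to the adjoints.
\end{proof}

\section{A Single Static Feedback}\label{sec:fb}
We first reduce a compatible schedule to one that is polynomial in matrix elements of
$\A_\sigma$. Then we remove the factors of this polynomial one at a time.

\subsection{Polynomial Schedules}
By a \emph{matrix element} we mean a function on $\varSigma$ of the form
\begin{equation}\label{eq:theta}
\theta(\sigma)=\langle\A_\sigma e,f\rangle,\qquad e,f\in C_c^\infty(\omega),\quad
\langle e,f\rangle=0.
\end{equation}
A schedule is \emph{polynomial} if it is a finite sum
\begin{equation}\label{eq:poly}
K_\sigma=\sum_i\pi_i(\sigma)\,g_i\otimes h_i,\qquad
g_i\in C_c^\infty(\omega),\quad h_i\in C_c^\infty(\OO),
\end{equation}
where each $\pi_i$ is a possibly empty product of matrix elements. The \emph{degree} of the
representation~\eqref{eq:poly} is the total number of factors in all the $\pi_i$.

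\begin{lemma}\label{lem:poly}
For every compatible stabilizing schedule $\bK$ and every $\varepsilon>0$ there is a
polynomial stabilizing schedule $\bK'$ with $\dist(\bK,\bK')\le\varepsilon$.
\end{lemma}
\begin{proof}
Suppose that all matrix elements agree at $\sigma$ and $\tau$. The operator
$D=\A_\sigma-\A_\tau$ maps $C_c^\infty(\omega)$ into itself. Given $e\ne0$ in this space, let
$f$ be the component of $De$ orthogonal to $e$. Then $\|f\|^2=\langle De,f\rangle=0$. Thus
every $e$ is an eigenvector, and $D$ is a multiple of the identity on $C_c^\infty(\omega)$.
Since the diffusion matrices are symmetric, this means that $\sigma\sim\tau$. By the
Stone--Weierstrass theorem, every continuous function that is constant on the classes of
$\sim$ is a uniform limit of polynomials in matrix elements.

Choose orthonormal bases $(g_i)$ of $L^2(\omega)$ and $(h_j)$ of $L^2(\OO)$ consisting of
test functions. By Lemma~\ref{lem:soft} we can approximate $K_\sigma$ by
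$\sum_{i,j\le N}\langle K_\sigma h_j,g_i\rangle\,g_i\otimes h_j$. The coefficients of this sum
are continuous and constant on the classes of $\sim$. We approximate them by polynomials and
apply Lemma~\ref{lem:soft} again.
\end{proof}

\subsection{Removing One Factor}
Let $\bK$ be a stabilizing schedule of the form~\eqref{eq:poly} with positive degree. We write
one of its terms as $\theta(\sigma)\,g\otimes h_\sigma$, where $\theta$ is as
in~\eqref{eq:theta} and $h_\sigma=\pi(\sigma)h$ contains the remaining factors. In this
subsection the constants may depend on $\bK$ and on these choices. They are independent of
$n$, $\sigma\in\varSigma$, and $\mu\in\C_+$.

For positive integers $n$ define
\[
\phi_n\coloneqq e\,(\cos2nx_1+\cos4nx_1),\qquad
\psi_n\coloneqq\tfrac23f\,(4\cos2nx_1-\cos4nx_1).
\]
Fix $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\supp e\cup\supp f$.
Consider Fourier series on a cube containing $\Omega$, and let $P_n$ be the orthogonal
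projection onto the modes $\rme^{\rmi\xi\cdot x}$ with $n\le|\xi|\le5n$. The operator
$T_n\coloneqq\chi P_n\chi$ is real, self-adjoint, and of finite rank, and $0\le T_n\le\Id$.
With $\kappa\coloneqq n^5$, we set
\begin{equation}\label{eq:Kn}
K^n_\sigma\coloneqq K_\sigma-\theta(\sigma)\,g\otimes h_\sigma-\kappa T_n
+n^{-1}\phi_n\otimes h_\sigma+n^{11}g\otimes\psi_n.
\end{equation}
This is a polynomial schedule whose degree is smaller by one. The last two terms inject and
read the signal $\langle y,h_\sigma\rangle$. The term $-\kappa T_n$ gives the frequency band
that carries the signal a fast decay rate which does not depend on $\sigma$.

\begin{lemma}\label{lem:wave}
For each fixed $j\ge0$,
\begin{gather}
\|\A_\sigma^j\phi_n\|=O(n^{2j}),\qquad
\|(\Id-T_n)\A_\sigma^j\phi_n\|+\|K_\sigma\A_\sigma^j\phi_n\|=O(n^{-\infty}),\label{eq:w1}\\
\langle\phi_n,\psi_n\rangle=O(n^{-\infty}),\qquad
\langle\A_\sigma\phi_n,\psi_n\rangle=\theta(\sigma)+O(n^{-\infty}).\label{eq:w2}
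\end{gather}
Moreover, whenever $\chi v\in H^{17}$,
\begin{equation}\label{eq:w3}
\|T_nv\|+|\langle v,\psi_n\rangle|\le Cn^{-17}\|\chi v\|_{H^{17}}.
\end{equation}
\end{lemma}
\begin{proof}
By induction,
$\A_\sigma^j\phi_n=n^{2j}\sum_{l\in\{\pm2,\pm4\}}\rme^{\rmi lnx_1}\eta_l$, where the
amplitudes $\eta_l$ are supported in $\supp e$ and all their derivatives are bounded
uniformly in $n$ and $\sigma$. The frequencies outside the band $n\le|\xi|\le5n$ are at
distance at least $n$ from the four carrier frequencies, and the functions $h_i$
in~\eqref{eq:poly} are smooth. Integration by parts therefore gives~\eqref{eq:w1}.
Parseval's identity and integration by parts give~\eqref{eq:w3}.

For~\eqref{eq:w2}, we note that
\[
\A_\sigma(e\cos rx_1)=\bigl(\A_\sigma e-r^2(a_\sigma)_{11}e\bigr)\cos rx_1+r\eta\sin rx_1
\]
with a smooth $\eta$ independent of $r$. Up to $O(n^{-\infty})$, only squares of cosines
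contribute to the two scalar products, each with mean value $\frac12$. With
$\iota=\langle(a_\sigma)_{11}e,f\rangle$, these products are thus
$\frac13(4-1)\langle e,f\rangle=0$ and
$\frac13\bigl(4(\theta-4n^2\iota)-(\theta-16n^2\iota)\bigr)=\theta$.
\end{proof}

\begin{lemma}\label{lem:S}
Let $R=(\mu-\A_\sigma-K_\sigma)^{-1}$ and $\rho_n\coloneqq n^{-1}+\min\{1,|\mu|/\kappa\}$. For
large $n$, the inverse $S\coloneqq(\mu-\A_\sigma-K_\sigma+\kappa T_n)^{-1}$ exists on
$\varSigma\times\C_+$, and for all $F\in H_*$
\begin{gather}
\|S\|_{\LL(H)}\le C[\mu]^{-1},\label{eq:S1}\\
\|SF-RF\|+\|T_nSF\|+|\langle SF,\psi_n\rangle|\le Cn^{-12}[\mu]^{-1}\|F\|_*,\label{eq:S2}\\
\kappa\|S\phi_n\|\le C,\qquad
|\kappa^2\langle S\phi_n,\psi_n\rangle-\theta(\sigma)|\le C\rho_n.\label{eq:S3}
\end{gather}
\end{lemma}
\begin{proof}
We claim that $\|v\|\le C\|(\mu-\A_\sigma-K_\sigma+\kappa T_n)v\|$ for large $n$. Otherwise,
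along a sequence $n\to\infty$, there are $\sigma_n,\mu_n$ and $v_n$ with $\|v_n\|=1$ for which
the norm on the right tends to zero. By~\eqref{eq:energy}, $\mu_n$ and $\|v_n\|_V$ are
bounded. Along a subsequence, $\sigma_n\to\sigma$, $\mu_n\to\mu$, and $v_n\to v$ weakly in
$V$ and strongly in $H$. For $\varphi\in C_c^\infty(\Omega)$ we have $\kappa T_n\varphi\to0$
by~\eqref{eq:w3}. Testing with $\varphi$ gives $(\mu-\A_\sigma-K_\sigma)v=0$ with $\|v\|=1$,
a contradiction. The claim, the Fredholm property, and~\eqref{eq:energy} prove the existence
of $S$ and~\eqref{eq:S1}.

Next let $v=RF$ with $\|F\|_*\le1$. Then $(\mu-\A_\sigma)v=G\coloneqq F+K_\sigma v$, and
$\|G\|_*\le C$ because the $g_i$ are smooth. By elliptic regularity,
$v\in H^{19}_{\rm loc}(\omega)$. We need a bound that is uniform in $\mu$. Let
$\omega'\Subset\omega$, $\eta\in C_c^\infty(\omega')$, and $w=\eta\partial^\gamma v$ with
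$|\gamma|=j\le17$. Then
\[
(\mu-\A_\sigma)w=\eta\partial^\gamma G+(\eta\partial^\gamma\A_\sigma-\A_\sigma\eta\partial^\gamma)v.
\]
The commutator has order $j+1$, so the last term is bounded in $V'$ by
$C\|v\|_{H^j(\omega')}$. From~\eqref{eq:energy} we obtain
\[
[\mu]\|w\|+[\mu]^{1/2}\|w\|_V\le C+C[\mu]^{1/2}\|v\|_{H^j(\omega')}.
\]
The right-hand side is bounded for $j=0$ by~\eqref{eq:res}. By induction, using the second
term on the left, it is bounded for all $j\le17$ and all $\omega'$. The first term on the
left then gives $\|\chi RF\|_{H^{17}}\le C[\mu]^{-1}$. Now~\eqref{eq:S2} follows from
$SF=RF-\kappa ST_nRF$, \eqref{eq:w3}, and~\eqref{eq:S1}.

Finally, let $w=\sum_{j=0}^3(\mu+\kappa)^{-j-1}\A_\sigma^j\phi_n$. Since
$|\mu+\kappa|\ge n^5$, \eqref{eq:w1} gives
\[
(\mu-\A_\sigma-K_\sigma+\kappa T_n)w-\phi_n
=-(\mu+\kappa)^{-4}\A_\sigma^4\phi_n-\kappa(\Id-T_n)w-K_\sigma w=O(n^{-12})
\]
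in $H$. Hence $S\phi_n=w+O(n^{-12})$. This yields the first bound in~\eqref{eq:S3} and,
by~\eqref{eq:w1} and~\eqref{eq:w2},
\[
\kappa^2\langle S\phi_n,\psi_n\rangle=\frac{\kappa^2}{(\mu+\kappa)^2}\,\theta(\sigma)+O(n^{-1}).
\]
It remains to use $|1-\kappa^2(\mu+\kappa)^{-2}|\le2\min\{1,|\mu|/\kappa\}$.
\end{proof}

\begin{lemma}\label{lem:step}
For large $n$ the schedule~\eqref{eq:Kn} is stabilizing, and $\dist(\bK^n,\bK)\le C/n$.
\end{lemma}
\begin{proof}
For $F\in H$, the equation $(\mu-\A_\sigma-K^n_\sigma)v=F$ is equivalent to
\begin{equation}\label{eq:v}
v=SF+n^{-1}\xi_1S\phi_n+\xi_2Sg,\qquad
\xi_1=\langle v,h_\sigma\rangle,\quad\xi_2=n^{11}\langle v,\psi_n\rangle-\theta\xi_1.
\end{equation}
Eliminating $v$, we arrive at
\[
\begin{bmatrix}
1-n^{-1}\langle S\phi_n,h_\sigma\rangle&-\langle Sg,h_\sigma\rangle\\
\theta-\kappa^2\langle S\phi_n,\psi_n\rangle&1-n^{11}\langle Sg,\psi_n\rangle
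\end{bmatrix}
\begin{bmatrix}\xi_1\\\xi_2\end{bmatrix}
=\begin{bmatrix}\langle SF,h_\sigma\rangle\\n^{11}\langle SF,\psi_n\rangle\end{bmatrix}.
\]
By Lemma~\ref{lem:S}, the diagonal entries are $1+O(n^{-1})$, the upper right entry is
$O([\mu]^{-1})$, and the lower left entry is $O(\rho_n)$. Since $\rho_n[\mu]^{-1}\le2/n$, the
determinant is $1+O(n^{-1})$. Thus, for large $n$, the equation is uniquely solvable for all
$\sigma$ and all $\mu\in\C_+$, and $\bK^n$ is stabilizing.

Now let $F=y_\circ$ with $\|y_\circ\|_*\le1$. The entries of the right-hand side are
$O([\mu]^{-1})$ and $O(n^{-1}[\mu]^{-1})$. Hence $\xi_1=O([\mu]^{-1})$ and
$\xi_2=O(\rho_n[\mu]^{-1})$. By~\eqref{eq:v} and Lemma~\ref{lem:S},
\[
\|v-Ry_\circ\|+\kappa\|T_nv\|\le C\rho_n[\mu]^{-1}.
\]
Since $K^n_\sigma v=K_\sigma v-\kappa T_nv+n^{-1}\xi_1\phi_n+\xi_2g$, the same bound holds for
$\|K^n_\sigma v-K_\sigma Ry_\circ\|$. The functions $v$ and $Ry_\circ$ are the Laplace
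transforms of the two closed-loop states. The integral of $\rho_n^2[\mu]^{-2}$ over the
imaginary axis is $O(n^{-2})$, and Plancherel's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, let $\bK$ be a compatible stabilizing schedule, and let
$\varepsilon>0$. Then there is an operator $K$ of the form~\eqref{eq:gain}, independent of
$\sigma$, such that the semigroups $\rme^{t(\A_\sigma+K)}$ are exponentially stable on $H$,
uniformly in $\sigma$, and $\dist(K,\bK)\le\varepsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:poly} there is a polynomial stabilizing schedule within distance
$\varepsilon/3$ of $\bK$. Let $N$ be its degree. We apply Lemma~\ref{lem:step} $N$ times, each
time with an error of at most $\varepsilon/(3N)$. The result is a stabilizing schedule of
degree zero, which is constant. Finally, we apply Lemma~\ref{lem:soft} with the projections
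that average over the dyadic cubes of side $2^{-n}$ contained in $\omega$ and in $\OO$. This
gives the form~\eqref{eq:gain}. Uniform exponential stability is~\eqref{eq:exp}.
\end{proof}

\subsection{The Cost of the Static Feedback}
We apply Theorem~\ref{thm:main} to the Riccati schedule.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\OO=\Omega$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If the ensemble is identifiable, there is a static feedback $u=Ky$ of the
form~\eqref{eq:gain} that stabilizes all members uniformly and exponentially, and whose
closed-loop solutions satisfy
\begin{equation}\label{eq:cost}
0\le\J(y,u)-\J^*_\sigma(y_\circ)\le\varepsilon\|y_\circ\|_*^2
\qquad\text{for all }\sigma\in\varSigma,\ y_\circ\in H_*.
\end{equation}
\item[(ii)] Assume only that $\A_\sigma=\A_\tau$ whenever all three coefficients agree in
$\omega$. Then the same conclusions hold for a controller~\eqref{eq:lti}, with $z(0)=0$
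in~\eqref{eq:cost}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:ric}, $K_\sigma=-\frac1\alpha\Id_\omega\Pi_\sigma$ is a stabilizing
schedule. It depends on $\sigma$ only through $\A_\sigma$, so it is compatible. Since
$\J^{1/2}$ is a norm and $\J^*_\sigma(y_\circ)\le C\|y_\circ\|^2$, the estimate follows from
Theorem~\ref{thm:main} with a sufficiently small tolerance.

(ii) Let $B$ be an open ball at positive distance from $\Omega$. Consider the operators
$\A_\sigma\oplus\Delta$ on $\Omega\cup B$, with control region $\omega\cup B$ and with the
whole state measured. They satisfy Assumption~\ref{as:1}. The reaction coefficient vanishes in
$B$, so equivalent parameters now have the same coefficients in $\omega$. Hence
$K_\sigma\oplus0$ is a compatible stabilizing schedule. We apply Theorem~\ref{thm:main}, and
then Lemma~\ref{lem:soft} with the projection onto the first $p$ Dirichlet eigenfunctions in
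the component $B$. The corresponding $p$ Fourier coefficients form the state $z$
in~\eqref{eq:lti}, and the other modes in $B$ are decoupled. We conclude as in~(i), using the
initial state $(y_\circ,0)$.
\end{proof}

\subsection{Stabilization with Measurements in the Control Region}
Here we take $\OO=\omega$. We first store the state of a parameter-dependent observer in
finitely many modes supported in $\omega$, and then remove the dependence on the parameter.

\begin{theorem}\label{thm:window}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let the ensemble be identifiable up to
shifts. For every $\lambda>0$ there are $C>0$ and an operator $K$ of the form~\eqref{eq:gain},
with all cubes $Q_i$ and $Q_j'$ contained in $\omega$, such that
\[
\|\rme^{t(\A_\sigma+K)}\|_{\LL(H)}\le C\rme^{-\lambda t}
\qquad\text{for all }t\ge0,\ \sigma\in\varSigma.
\]
\end{theorem}
\begin{proof}
Let $\bar q_\sigma$ be the mean of $q_\sigma$ over $\omega$. We add the constant
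$\lambda+\max_\tau\bar q_\tau-\bar q_\sigma\ge\lambda$ to $\A_\sigma$. The new ensemble is
identifiable, and it suffices to stabilize it. We keep the notation $\A_\sigma$. By
Theorem~\ref{thm:main}, we only need a stabilizing schedule for $\OO=\omega$ that depends on
$\sigma$ through $\A_\sigma$ alone.

Let $F_\sigma=-\frac1\alpha\Id_\omega\Pi_\sigma$ and
$L_\sigma=-\frac1\alpha\widehat\Pi_\sigma\Id_\omega$, and consider
\[
\mathcal M_\sigma\coloneqq
\begin{bmatrix}\A_\sigma&F_\sigma\\-L_\sigma&\A_\sigma+F_\sigma+L_\sigma\end{bmatrix},
\]
acting on pairs $(y,z)$. In the variables $(y,z-y)$ this operator is triangular, with the
stable diagonal entries $\A_\sigma+F_\sigma$ and $\A_\sigma+L_\sigma$. So it has no eigenvalue
in $\C_+$.

Let $w_1,w_2,\dots$ be an orthonormal basis of Dirichlet eigenfunctions of $\Delta$, and let
$V_N$ be the span of the first $N$ of them. Choose orthonormal functions
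$e_1,\dots,e_N\in C_c^\infty(\omega)$ that are orthogonal to $V_N$, and set
\[
P=\sum_{j=1}^Ne_j\otimes e_j,\qquad J=\sum_{j=1}^Nw_j\otimes e_j,\qquad
\mathcal E_Nv=\bigl((\Id-P)v,Jv\bigr).
\]
The map $\mathcal E_N\colon H\to H\times H$ is an isometry, and
$V_N\times V_N\subseteq\mathcal E_NV\subseteq V\times V$. Define
\begin{align*}
K^N_\sigma&\coloneqq\mathcal E_N^*\mathcal M_\sigma\mathcal E_N-\A_\sigma\\
&=P\A_\sigma P-P\A_\sigma-\A_\sigma P+(\Id-P)F_\sigma J-J^*L_\sigma(\Id-P)
+J^*(\A_\sigma+F_\sigma+L_\sigma)J.
\end{align*}
The functions $\A_\sigma e_j$ and $\A_\sigma^*e_j$ belong to $C_c^\infty(\omega)$. They depend
continuously on $\sigma$, by Assumption~\ref{as:1} and the Arzel\`a--Ascoli theorem. Together
with Lemma~\ref{lem:ric}, this shows that every term above is bounded on $H$, is continuous in
$\sigma$, and is unchanged by multiplication with $\Id_\omega$ on either side. Thus $\bK^N$ is
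a compatible schedule.

Suppose that it fails to be stabilizing for every $N$. Then there are $\sigma_N$,
$\mu_N\in\C_+$, and unit vectors $Z_N\in\mathcal E_NV$ such that
\[
\langle(\mu_N-\mathcal M_{\sigma_N})Z_N,Z\rangle=0\qquad\text{for all }Z\in\mathcal E_NV.
\]
The estimate~\eqref{eq:energy} holds for $\mathcal M_\sigma$ as well. The choice $Z=Z_N$
therefore bounds $\mu_N$ and $\|Z_N\|_{V\times V}$. We pass to the limit along a subsequence,
with $Z\in V_j\times V_j$ fixed. As $\bigcup_jV_j$ is dense in $V$, we obtain a unit
eigenvector of some $\mathcal M_\sigma$ with eigenvalue in $\C_+$, a contradiction.
\end{proof}

\section{Examples: Identifiable Ensembles}\label{sec:ex}
In this section $\Omega$ is connected.

\subsection{Affinely Parameterized Coefficients}
Let $(a_\sigma,b_\sigma,q_\sigma)=c_0+\sum_{j=1}^N\sigma_jc_j$, where the triples $c_j$ are
Lipschitz in $\Omega$ and smooth near $\overline\omega$. Let $\varSigma\subset\R^N$ be any
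compact set on which $a_\sigma$ is symmetric and uniformly positive definite. If
$c_1,\dots,c_N$ and $(0,0,1)$ are linearly independent as functions on $\omega$, then the
ensemble is identifiable, and Theorems~\ref{thm:cost}(i) and~\ref{thm:window} apply. The
simplest case is $\A_\sigma=\sigma\Delta+q$, with a constant $q$ and with $\sigma$ in any
compact subinterval of $(0,\infty)$.

\subsection{Heat Equation with an Uncertain Constant Reaction}
The ensemble $\A_\sigma=\Delta+\sigma$ underlies the last example of~\cite{GKR}. It is
identifiable only up to shifts. For any compact $\varSigma\subset\R$,
Theorems~\ref{thm:cost}(ii) and~\ref{thm:window} apply.

The conclusion of Theorem~\ref{thm:cost}(i), however, fails as soon as $\varSigma$ contains
two points $\sigma\ne\tau$. Indeed, fix $0\ne y_\circ\in C_c^\infty(\omega)$. Under any static
linear feedback,
\[
(y_\sigma,u_\sigma)(t)=\rme^{(\sigma-\tau)t}(y_\tau,u_\tau)(t).
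\]
The excess cost of an admissible pair equals the value of $\J$ at its difference from the
optimal pair. If~\eqref{eq:cost} could be achieved for every $\varepsilon$, the optimal pairs
would therefore satisfy the same relation, and their costs would differ. But the optimal
controls would also agree at $t=0$, and
$\J^*_\sigma(y_\circ)=-\frac\alpha2\langle u_\sigma(0),y_\circ\rangle$ for the optimal control.
This is a contradiction. Hence the constant in the definition of $\sim$ cannot be omitted.

\subsection{Quasianalytic Coefficients}
A \emph{weight sequence} is a sequence $M_j=j!\,m_j>0$ with $m_0=m_1=1$ and
$m_j^2\le m_{j-1}m_{j+1}$. It is \emph{quasianalytic} if $\sum_jM_{j-1}/M_j=\infty$. The
analytic weights $M_j=j!$ are quasianalytic, and the Gevrey weights $M_j=(j!)^s$ with $s>1$
are not. Fix a closed ball containing $\Omega$. For $R\ge1$ let $\mathcal C(M,R)$ be the set of
all triples $(a,b,q)$ on this ball with $a=a^\top\ge R^{-1}\Id$, whose entries $c$ satisfy
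\[
|\partial^\gamma c|\le R^{|\gamma|+1}M_{|\gamma|}\qquad\text{for all multi-indices }\gamma.
\]

\begin{corollary}\label{cor:qa}
Let $M$ be quasianalytic and let $\varSigma=\mathcal C(M,R)$, with any $R$ and in any
dimension. Then the conclusions of Theorems~\ref{thm:cost}(ii) and~\ref{thm:window} hold for
every nonempty open $\omega\subseteq\Omega$. The conclusion of Theorem~\ref{thm:cost}(i) holds
for each subensemble on which $\int_\omega q$ is fixed.
\end{corollary}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal C(M,R)$ is compact in the supremum norm. So
Assumptions~\ref{as:1} and~\ref{as:2} hold. By the Denjoy--Carleman
theorem~\cite[Thm.~1.3.8]{Hor}, a function on an interval with $|c^{(j)}|\le C^{j+1}M_j$
vanishes identically if it vanishes to infinite order at a point. We apply this along segments
starting in $\omega$. It follows that equivalent triples differ on the whole ball only by a
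constant in $q$.
\end{proof}

\section{Ensembles That Cannot Be Stabilized}\label{sec:no}
We now show that quasianalyticity in Corollary~\ref{cor:qa} is necessary, even for mere
stabilization. In this section $M$ is a weight sequence that is not quasianalytic,
$\Omega=(0,\ell)$ with $\ell>1$, and $\omega\subseteq(1,\ell)$. This includes the geometry
$\Omega=(0,2\pi)$, $\omega=(1,2)$ used in~\cite{GKR}.

\subsection{The Ensemble}
Let $I=[\frac12,1]$, and let $\mathfrak B$ be the space of complex functions
$\eta\in C^\infty(I)$ with
\[
\|\eta\|_M\coloneqq\sum_{j\ge0}\|\eta^{(j)}\|_\infty/M_j<\infty.
\]
Since $m_im_j\le m_{i+j}$, this is a Banach algebra; see also~\cite{DD}. The sequence
$i\mapsto\log m_{i+1}$ is convex and vanishes at $0$, so it is superadditive. Hence
$m_lm_{j_1}\cdots m_{j_l}\le m_{j_1+\dots+j_l}$ for $j_1,\dots,j_l\ge1$, and Fa\`a di Bruno's
formula gives
\begin{equation}\label{eq:comp}
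\|\Phi\circ\eta\|_M\le\sum_{l\ge0}\|\Phi^{(l)}\circ\eta\|_\infty\,\|\eta\|_M^l/M_l.
\end{equation}
The ratios $m_l/m_{l-1}$ increase to infinity, since $M$ is not quasianalytic. By Cauchy's
estimates, \eqref{eq:comp} thus has the following consequence.
\begin{itemize}
\item[(C)] If $\Phi$ is holomorphic, with $|\Phi|\le C_0$, within distance $d_0$ of $\eta(I)$,
then $\|\Phi\circ\eta\|_M\le CC_0$. Here $C$ depends only on $M$, $d_0$, and a bound for
$\|\eta\|_M$.
\end{itemize}
Set $\Lambda_j=M_j/M_{j-1}$ and $E(r)=\sum_{l\ge0}r^l/M_l$. Then $E(r)\le\rme^r$ and
$E(r)\le2\prod_{j\ge1}\max\{1,2r/\Lambda_j\}$. Since
$\int_0^\infty r^{-2}\log^+(2r/\Lambda)\rmd r=2/\Lambda$, we obtain
\begin{equation}\label{eq:E}
\int_1^\infty r^{-2}\log E(r)\rmd r<\infty.
\end{equation}

For every nonincreasing summable sequence $(d_j)_{j\ge0}$ of positive numbers there is a smooth
probability density, supported in an interval of length $\sum d_j$, whose $j$-th derivative is
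bounded by $2^j/(d_0\cdots d_j)$ \cite[Thm.~1.3.5]{Hor}. We take $d_0=d_1$ small and
$d_j=\min\{d_0,4/\Lambda_{j-1}\}$ for $j\ge2$. The derivative of order $j+1$ is then bounded by
$C2^{-j}M_j$. By integration we obtain a nondecreasing function $\varrho$ on $\R$, rising from
$0$ to $1$, with
\[
\supp\varrho'\subset(\tfrac12,1),\qquad\varrho,\varrho',\varrho''\in\mathfrak B.
\]
Fix $\delta\in(0,1]$. For $s\in[0,\delta]$ let
\[
X=x+s\varrho(x),\qquad\partial_X=\varkappa\,\partial_x,\qquad\varkappa=(1+s\varrho')^{-1}.
\]
For $r\ge1$ let $\mathcal F(r)$ be the set of all operators
\begin{equation}\label{eq:F}
\A=\partial_X^2+\beta\,\partial_X+q,\qquad s\in[0,\delta],\quad\|\beta\|_M\le r,\quad\|q\|_M\le r,
\end{equation}
where $\beta$ and $q$ are real and compactly supported in $(\frac12,1)$. In the notation
of~\eqref{eq:sys}, $a=\varkappa^2$ and $b=\varkappa\beta-\varkappa\varkappa'$. By~(C),
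$\mathcal F(r)\subseteq\mathcal C(M,R)$ for some $R$ depending on $r$.

\subsection{A Characteristic Function}
Suppose that a controller~\eqref{eq:lti} exponentially stabilizes each member of
$\mathcal F(r)$, and in particular $\partial_x^2$. Let $\mu\in\C_+$ and $k=\sqrt\mu$, with
$|\arg k|\le\pi/4$. For $\psi\in C^2([0,1])$ with $\psi(0)=0$, let $(y,z)\in V\times\C^p$ be the
solution of
\[
\mu y-y''=\Id_{(0,1)}(\mu\psi-\psi'')+u,\qquad u=K_{11}y+K_{12}z,\qquad
\mu z=K_{21}y+K_{22}z,
\]
and define $N_\mu\psi\coloneqq\psi'(0)-y'(0)$. This is a continuous linear functional. It is
holomorphic in $\mu$ near $\C_+$ and commutes with complex conjugation of $\mu$ and $\psi$.
Also, $N_\mu(\sinh kx)=k$. Its main property is
\begin{equation}\label{eq:N}
N_\mu\psi\ne0\quad\text{if $\psi\not\equiv0$ and $\A\psi=\mu\psi$ in $(0,1)$ for some
$\A\in\mathcal F(r)$.}
\end{equation}
Indeed, $u$ vanishes in $(0,1)$, so $N_\mu\psi=0$ implies $y=\psi$ there. The source term then
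equals $(\A-\partial_x^2)y$, and $(y,z)$ is an eigenvector of the closed loop for $\A$, with
eigenvalue $\mu$.

Fix $\varphi\in C_c^\infty((0,\delta))$ with $\varphi\ge0$ and $\int\varphi=1$. For $\mu\ne0$
we define
\begin{equation}\label{eq:h}
f_\mu(\zeta)\coloneqq N_\mu\bigl(\sinh(kx+\zeta\varrho)\bigr),\qquad
h(\mu)\coloneqq\int\varphi(s)\frac{f_\mu'(ks)}{f_\mu(ks)}\rmd s
=\int\varphi(s)\frac{N_\mu(\varrho\cosh kX)}{N_\mu(\sinh kX)}\rmd s.
\end{equation}
The function $f_\mu$ is entire, and $f_\mu(ks)\ne0$ for $s\in[0,\delta]$ by~\eqref{eq:N}. We
shall show that $h(\mu)\to1$ as $\mu\to+\infty$ at a rate that does not depend on the
controller. This will contradict~\eqref{eq:N} if $r$ is large.

\begin{lemma}\label{lem:poisson}
For every real $\mu>0$,
\[
h(\mu)=1-\frac2\pi\int_0^\infty\frac{\nu\im h(\rmi\nu)}{\mu^2+\nu^2}\rmd\nu.
\]
\end{lemma}
\begin{proof}
In this proof the constants may depend on the controller. The functions $\cosh kX$ and
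$k^{-1}\sinh kX$ are entire in $\mu$. By~\eqref{eq:N}, $kh$ is therefore holomorphic near
$\C_+$, and $h=O(|\mu|^{-1/2})$ at $0$.

Let $|\mu|$ be large, $\psi=\sinh kX$, and $G(x)=\sinh(k(\ell-x))/\sinh k\ell$. We multiply the
equation for $y$ by $G$ and integrate by parts. This gives
\[
N_\mu\psi=G(1)\psi'(1)-G'(1)\psi(1)-\int_\omega Gu\rmd x
=k\,\frac{\sinh k(\ell+s)}{\sinh k\ell}-\int_\omega Gu\rmd x.
\]
The closed-loop resolvent is $O(|\mu|^{-1})$, so $\|u\|\le C\rme^{(1+s)\re k}$. In $\omega$ we
have $|G|\le C\rme^{-\re k}$. Thus $f_\mu(ks)=k\rme^{ks}(1+O(|k|^{-1}))$, uniformly in $s$, and
\[
h(\mu)-1=-\frac1k\int\varphi'(s)\log\frac{f_\mu(ks)}{k\rme^{ks}}\rmd s=O(|\mu|^{-1}).
\]
For real $\mu>0$, Cauchy's theorem in the right half-plane now yields
\[
h(\mu)-1=\frac1{2\pi}\int_\R\frac{h(\rmi\nu)-1}{\mu-\rmi\nu}\rmd\nu,\qquad
0=\frac1{2\pi}\int_\R\frac{h(\rmi\nu)-1}{\mu+\rmi\nu}\rmd\nu.
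\]
We subtract these identities and use $h(-\rmi\nu)=\overline{h(\rmi\nu)}$.
\end{proof}

\subsection{Estimates Independent of the Controller}
From now on the constants depend only on $M$, $\varrho$, $\delta$, and $\varphi$. In particular,
they depend neither on the controller nor on $r$. In this subsection $\mu=\rmi\nu$ with
$\nu>0$, so that $k=\sqrt\nu\,\rme^{\r{}\rmi\pi/4}$. We set
$U(\zeta)\coloneqq\log|f_{\rmi\nu}(\zeta)|$.

\begin{lemma}\label{lem:ridge}
For all $\nu>0$ we have $|h(\rmi\nu)|\le C[k]^4\nu^{-3/2}$. For $\nu\ge1$, $s\in[0,\delta]$, and
$|\zeta|\le|k|$,
\begin{equation}\label{eq:ridge}
U(ks+\zeta)\le U(ks)+|\re\zeta|+\log E(C|\zeta|)+C\log(2|k|).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=\sinh kX$, $\mathsf p=\psi_X/\psi=k\coth kX$, and $\Gamma=\nu/[k]$. On $I$ we have
$X\in[\frac12,2]$. If $w\in\C$ is within distance $\frac1{10}$ of this interval, then
$|\arg kw|\le\pi/3$, and hence $|k\coth kw-1/w|\le C\Gamma$. By~(C),
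\[
\|\mathsf p\|_M+\|\mathsf p_X\|_M+\|\mathsf p_{XX}\|_M\le C[k],\qquad
\|\im\mathsf p\|_M\le C\Gamma.
\]
Moreover, $\im(\psi_X\overline\psi)=\nu\int_0^X|\sinh k\xi|^2\rmd\xi$. The logarithmic
derivative of $\sinh k\xi$ is $O([k])$ on $[\frac14,2]$. So the part of the integral with
$X-\xi\le1/(4[k])$ shows that $\im\mathsf p\ge c\,\Gamma$ on $I$.

Call a function $\eta$ on $I$ admissible if it vanishes near $\frac12$, if $\psi\eta$ solves
$v''=\mu v$ near $1$, and if
\[
|\eta|_M\coloneqq\|\eta\|_M+\|\eta_X\|_M+\|\eta_{XX}\|_M<\infty.
\]
We extend $\eta$ by zero to $[0,\frac12]$. The admissible functions form a complex vector space.
The function $\psi(1+\eta)$ is an eigenfunction of~\eqref{eq:F} in $(0,1)$, with eigenvalue
$\mu$, if
\[
\beta\,\widetilde{\mathsf p}+q=g,\qquad\text{where}\quad
\widetilde{\mathsf p}=\mathsf p+\frac{\eta_X}{1+\eta},\quad
g=-\frac{\eta_{XX}+2\mathsf p\,\eta_X}{1+\eta}.
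\]
This complex equation has the real solution
$\beta=\im g/\im\widetilde{\mathsf p}$, $q=\re g-\beta\re\widetilde{\mathsf p}$, and $g$ is
compactly supported in $(\frac12,1)$.

Suppose that $|\eta|_M\le c_1\Gamma[k]^{-2}$ with a small constant $c_1$. Then
$\|g\|_M\le Cc_1\Gamma/[k]$ and $\im\widetilde{\mathsf p}\ge c\,\Gamma/2$. Applying~(C) to the
reciprocal of $\Gamma^{-1}\im\widetilde{\mathsf p}$ gives
$\|1/\im\widetilde{\mathsf p}\|_M\le C/\Gamma$. Hence $\|\beta\|_M\le Cc_1/[k]$ and
$\|q\|_M\le Cc_1$, and we fix $c_1$ such that both are at most $1$. By~\eqref{eq:N},
$N_\mu\psi+N_\mu(\psi\eta)\ne0$ for all such $\eta$. Multiplying $\eta$ by complex numbers, we
conclude that
\begin{equation}\label{eq:dual}
|N_\mu(\psi\eta)|\le C[k]^3\nu^{-1}|\eta|_M\,|N_\mu\psi|\qquad\text{for every admissible }\eta.
\end{equation}

The choice $\eta=\varrho\,\mathsf p/k$ gives $\psi\eta=\varrho\cosh kX$ and
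$|\eta|_M\le C[k]/|k|$. This proves the bound for $h$. For $\nu\ge1$ we choose
\[
\eta=\cosh(\zeta\varrho)-1+k^{-1}\mathsf p\sinh(\zeta\varrho),\qquad\text{so that}\quad
\psi(1+\eta)=\sinh(kX+\zeta\varrho).
\]
By~\eqref{eq:comp},
$\|\rme^{\pm\zeta\varrho}\|_M\le\rme^{|\re\zeta|}E(\|\varrho\|_M|\zeta|)$. Thus
$|\eta|_M\le C[\zeta]^2\rme^{|\re\zeta|}E(C|\zeta|)$, and~\eqref{eq:dual}
implies~\eqref{eq:ridge}.
\end{proof}

By~\eqref{eq:ridge}, the function $U$ can grow only slowly in the imaginary direction, starting
from the segment $k[0,\delta]$. Averaging over the uncertain diffusion turns this into a bound
for a derivative.

\begin{lemma}\label{lem:im}
There is a constant $\nu_1$ such that, for $\nu\ge\nu_1$ and $Y=\nu^{1/4}$,
\[
|\im h(\rmi\nu)|\le C\,\frac{\log E(CY)+\log Y}{Y}.
\]
\end{lemma}
\begin{proof}
The function $W(\zeta)=\int\varphi(s)U(ks+\zeta)\rmd s$ is subharmonic in $\C$ and harmonic near
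$0$. Its derivative at $0$ in the imaginary direction is $-\im h(\rmi\nu)$.

Note that $|k|=Y^2$. Every $\zeta$ with $|\zeta|\le Y$ can be written as
$\zeta=k\tau+\rmi\upsilon$, with real $\tau,\upsilon$ satisfying $|\tau|\le2/Y$ and
$|\upsilon|\le2Y$. We choose $\nu_1\ge16$ so large that
$\tau+\supp\varphi\subset[0,\delta]$ for all these $\tau$.

By~\eqref{eq:ridge} and $\log E(t)\le t$, the oscillation of $s\mapsto U(ks)$ on $[0,\delta]$ is
at most $C|k|$. Therefore $W(k\tau)=\int\varphi(s-\tau)U(ks)\rmd s$ has second derivative
$O(|k|)$ with respect to $\tau$. So there is a real number $A$ with
\[
|W(k\tau)-W(0)-A\re(k\tau)|\le C_1|k\tau|^2/Y^2.
\]
Define the subharmonic function
\[
\widetilde W(\zeta)=W(\zeta)-W(0)-A\re\zeta-C_1\im(\zeta^2)/Y^2.
\]
On the line $k\R$ we have $\im(\zeta^2)=|\zeta|^2$. Hence $\widetilde W\le0$ on the corresponding
diameter of the disc $|\zeta|\le Y$. Since $\widetilde W(0)=0$, the derivative along this diameter
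vanishes at $0$. By~\eqref{eq:ridge}, applied at $s+\tau$ with the increment $\rmi\upsilon$,
\[
\widetilde W\le D\coloneqq\log E(CY)+C\log Y\quad\text{in the whole disc.}
\]
In either half-disc, the harmonic measure of the arc, at distance $\xi$ from $0$ on the
perpendicular radius, equals $\frac4\pi\arctan(\xi/Y)$. By the maximum principle, both normal
derivatives of $\widetilde W$ at $0$ are at most $4D/(\pi Y)$. Thus
$|\nabla\widetilde W(0)|\le4D/(\pi Y)$. This proves the lemma, because $W$ and $\widetilde W$ have
the same derivative at $0$ in the imaginary direction.
\end{proof}

\subsection{The Obstruction}

\begin{theorem}\label{thm:no}
Let $M$ be a weight sequence that is not quasianalytic, let $\Omega=(0,\ell)$ and
$\omega\subseteq(1,\ell)$, and let $\varepsilon>0$. Then there is $R$ such that no
controller~\eqref{eq:lti}, of any order, exponentially stabilizes all members of
$\mathcal C(M,R)$. This remains true for the subensemble with $|a-1|\le\varepsilon$ and
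$(a,b,q)=(1,0,0)$ outside $[\frac12,1]$.
\end{theorem}
\begin{proof}
Choose $\delta$ so small that $|a-1|\le\varepsilon$ in~\eqref{eq:F}. It suffices to find $r$ such
that no controller stabilizes $\mathcal F(r)$.

Let $\Theta(\nu)$ be the bound for $|\im h(\rmi\nu)|$ given by Lemma~\ref{lem:ridge} for
$\nu<\nu_1$ and by Lemma~\ref{lem:im} for $\nu\ge\nu_1$. It depends neither on the controller nor
on $r$. By~\eqref{eq:E} and the substitution $\nu=Y^4$,
\[
\int_0^\infty\frac{\nu\,\Theta(\nu)}{1+\nu^2}\rmd\nu<\infty.
\]
By Lemma~\ref{lem:poisson} and dominated convergence, there is $\mu_0=k_0^2>0$ such that
\begin{equation}\label{eq:half}
h(\mu)\ge\tfrac12\quad\text{for all real $\mu\ge\mu_0$, all $r\ge1$, and all controllers
stabilizing $\mathcal F(r)$.}
\end{equation}

Choose $x_*$ with $\varrho'(x_*)>0$ and $v\coloneqq\varrho(x_*)\in(0,\frac12]$. Since $\varrho$ is
monotone, $1-\varrho/v$ has exactly one zero, which is simple. As $k_0\to\infty$, the function
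$\tanh k_0X$ tends to $1$ in $C^1(I)$, uniformly in $s$. After increasing $k_0$, the functions
\[
\psi\coloneqq\sinh k_0X-v^{-1}\varrho\cosh k_0X,\qquad s\in[0,\delta],
\]
therefore have only simple zeros in $I$. The residual $g=\mu_0\psi-\psi_{XX}$ is supported in
$\supp\varrho'$. Hence $\psi$ is an eigenfunction of~\eqref{eq:F} in $(0,1)$, with eigenvalue
$\mu_0$, for
\[
\beta=\frac{g\,\psi_X}{\psi^2+\psi_X^2},\qquad q=\frac{g\,\psi}{\psi^2+\psi_X^2}.
\]
The denominator is bounded away from zero on $I$, uniformly in $s$. By~(C) there is $r\ge1$ such
that $\|\beta\|_M\le r$ and $\|q\|_M\le r$ for all $s$.

Suppose that some controller stabilizes $\mathcal F(r)$. For $\A\in\mathcal F(r)$ let $\psi_\A$ be
the solution of $\A\psi_\A=\mu_0\psi_\A$ with $\psi_\A(0)=0$ and $\psi_\A'(0)=k_0$. The number
$N_{\mu_0}\psi_\A$ is real, and it is nonzero by~\eqref{eq:N}. It varies continuously as
$(s,\beta,q)$ is scaled to zero, and it equals $k_0$ for $\A=\partial_x^2$. So it is always
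positive. In particular, for all $s$,
\[
N_{\mu_0}(\sinh k_0X)>0,\qquad
N_{\mu_0}(\sinh k_0X)-v^{-1}N_{\mu_0}(\varrho\cosh k_0X)>0.
\]
By~\eqref{eq:h}, this gives $h(\mu_0)<v\le\frac12$, which contradicts~\eqref{eq:half}.
\end{proof}

\section{Conclusions}
Under Assumption~\ref{as:1}, a stabilizing gain schedule that depends only on the coefficients in
the control region, with the reaction taken modulo constants, can be replaced by one static gain.
The states and controls change arbitrarily little for initial states that are sufficiently smooth
in that region. For identifiable ensembles satisfying Assumption~\ref{as:2}, this gives
stabilization and nearly optimal cost without any smallness condition.

For the ensembles $\mathcal C(M,R)$ in the one-dimensional setting of Section~\ref{sec:no},
Corollary~\ref{cor:qa} and Theorem~\ref{thm:no} give an exact criterion: a stabilizing linear
time-invariant controller of finite order exists for every $R$ if, and only if, $M$ is
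quasianalytic. Sufficiency has been proved in all dimensions. Necessity in dimensions $d\ge2$
remains open, as do quantitative bounds for the gain and for the number of actuators.

\begin{thebibliography}{99}
\bibitem{AHK} B.~Azmi, L.~Herrmann, and K.~Kunisch. Analysis of RHC for stabilization of
nonautonomous parabolic equations under uncertainty. arXiv:2302.00751, 2023.
\bibitem{AT} A.~Azouani and E.~S.~Titi. Feedback control of nonlinear dissipative systems by
finite determining parameters -- a reaction-diffusion paradigm. \emph{Evol. Equ. Control Theory},
3:579--594, 2014.
\bibitem{BT} M.~Badra and T.~Takahashi. On the Fattorini criterion for approximate controllability
and stabilizability of parabolic systems. \emph{ESAIM Control Optim. Calc. Var.}, 20:924--956,
2014.
\bibitem{BDDM} A.~Bensoussan, G.~Da Prato, M.~C.~Delfour, and S.~K.~Mitter.
\emph{Representation and Control of Infinite Dimensional Systems}. Birkh\"auser, 2nd edition, 2007.
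\bibitem{Bettiol} P.~Bettiol, D.~Inoue, M.~G\'omez-Aedo, D.~Kalise, and R.~B.~Vinter.
Averaged-cost control with shared feedback under model uncertainty. arXiv:2611.19019, 2026.
\bibitem{BC} J.~M.~Bosnich and X.~Chen. Feedback diagonalization and stabilization for discrete
linear ensemble systems. arXiv:2608.12813, 2026.
\bibitem{DD} H.~G.~Dales and A.~M.~Davie. Quasianalytic Banach function algebras.
\emph{J. Funct. Anal.}, 13:28--50, 1973.
\bibitem{FL} J.~S.~Freudenberg and D.~P.~Looze. Right half plane poles and zeros and design
tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control}, 30:555--565, 1985.
\bibitem{GKR} P.~A.~Guth, K.~Kunisch, and S.~S.~Rodrigues. Ensemble feedback stabilization of
linear systems. arXiv:2306.01079, 2023.
\bibitem{GKRonline} P.~A.~Guth, K.~Kunisch, and S.~S.~Rodrigues. Stabilization of uncertain linear
dynamics: an offline-online strategy. arXiv:2307.14090, 2023.
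\bibitem{GKRtrack} P.~A.~Guth, K.~Kunisch, and S.~S.~Rodrigues. Tracking optimal feedback control
under uncertain parameters. arXiv:2402.00526, 2024.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators},
Vols.~I and~III. Springer, 1983 and 1985.
\bibitem{Ito} K.~Ito. Finite-dimensional compensators for infinite-dimensional systems via
Galerkin-type approximation. \emph{SIAM J. Control Optim.}, 28:1251--1269, 1990.
\bibitem{KPT} P.~P.~Khargonekar, K.~Poolla, and A.~Tannenbaum. Robust control of linear
time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat. Control},
30:1088--1096, 1985.
\bibitem{KRW} K.~Kunisch, S.~S.~Rodrigues, and D.~Walter. Learning an optimal feedback operator
semiglobally stabilizing semilinear parabolic equations. arXiv:2103.10482, 2021.
\bibitem{LO} Yu.~V.~Linnik and I.~V.~Ostrovskii. \emph{Decomposition of Random Variables and
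Vectors}. American Mathematical Society, 1977.
\bibitem{Miller} D.~E.~Miller. Near optimal LQR performance for a compact set of plants.
\emph{IEEE Trans. Automat. Control}, 51:1423--1439, 2006.
\bibitem{Packard} A.~Packard. Gain scheduling via linear fractional transformations.
\emph{Systems Control Lett.}, 22:79--92, 1994.
\bibitem{SW} M.~Sch\"onlein and F.~Wirth. Ensemble feedback methods for families of linear
systems. arXiv:2606.22192, 2026.
\bibitem{SHW} A.~Shakouri, M.~Heidema, and H.~J.~van Waarde. Robust stabilization of discrete-time
linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.
\bibitem{SK} A.~Smyshlyaev and M.~Krstic. \emph{Adaptive Control of Parabolic PDEs}. Princeton
University Press, 2010.
\end{thebibliography}

\end{document}
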